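# Packing Interdiction for Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Packing Interdiction*, an adversary with a budget deletes variables from a packing LP so as to minimize its value. Dinitz and Gupta gave an approximation algorithm whose ratio grows with the number of nonzeros per column. We give a deterministic polynomial-time $O(1)$-approximation for every packing LP whose (nonnegative) constraint matrix is totally unimodular. Weights, capacities and interdiction costs are arbitrary, the matrix may be dense, and the budget is never exceeded. This case has no approximation scheme unless P = NP. More generally, if the constraints are given in totally unimodular blocks and each variable appears in at most $q$ blocks, the ratio is $O(\log 2q)$. The main tool is a structure theorem: a fixed constant multiple of any totally unimodular $\{0,1\}$ matrix is an average of $\{0,1\}$ matrices narrow enough for dynamic programming.

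## 1 Introduction

An *interdiction* problem asks how much damage a limited attack can do to an optimization problem. A player wants to maximize some objective. We may destroy part of the instance first, at total cost at most a budget $B$, and we want the player's optimum to be as small as possible. Such questions have been studied for flows [1], matchings [2], spanning trees [3] and many other structures, usually with an algorithm tailored to each.

Dinitz and Gupta [4] proposed a general version, *Packing Interdiction*. The player solves $\max\{c^\intercal x \mid Ax\le b,\ x\ge 0\}$, where $A,b,c$ are nonnegative, and we may delete variables. If $A$ has at most $k$ nonzeros per row and $q$ per column, their algorithm has ratio $O(\log q\cdot\min\{q,\log k\})$. This gave the first constant factor for weighted matching interdiction, where $q=2$.

Many basic packing problems are far from sparse. An interval may contain many points, and a route may use many edges. What makes these problems easy for the player is *total unimodularity*, and it is natural to ask whether this property also helps the interdictor. For unit weights it does. The framework of Könemann, Parekh and Segev [5] gives a $(4/3+\epsilon)$-approximation (see also [6]). Chestnut and Zenklusen [7] give pseudoapproximations, which may exceed the budget, for a wider class of problems with $\{0,1\}$ objectives. Both approaches use the integrality of a Lagrangian relaxation, which fails for general weights. To our knowledge, no constant factor was known for totally unimodular matrices with general weights. Our main result provides one.

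**Theorem 1.** *Packing Interdiction has a deterministic polynomial-time $O(1)$-approximation algorithm when $A$ is totally unimodular.*

We prove this for all *regular* matrices, meaning $\{0,1\}$ matrices that become totally unimodular after some entries are negated. Adding upper bounds on the variables preserves both properties, and totally unimodular LPs with integral capacities have integral optima. The standard formulations (see [8]) therefore give the following.

**Corollary 1.** *For arbitrary nonnegative weights and interdiction costs, there are polynomial-time $O(1)$-approximations for deleting*

- *jobs in weighted interval scheduling, even if the capacity varies over time;*
- *vertices in the maximum-weight stable set problem on bipartite graphs;*
- *elements in the weighted intersection of two explicitly given laminar matroids;*
- *commodities in maximum-profit fractional multicommodity flow on a tree.*

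The constant from our proof is very large (it is below $10^{10}$), and we have not optimized it. Some constant loss is necessary, since ratio $1.2$ is NP-hard (Proposition 1). Nonnegativity of $A$ is essential to the proof, so the theorem says nothing about network flow interdiction.

The method also combines unimodularity with sparsity.

**Theorem 2.** *Suppose the rows of $A$ are given in blocks, each of which is regular after a given positive scaling of its own rows and columns. If every column has nonzeros in at most $q$ blocks, then Packing Interdiction has a deterministic polynomial-time $O(\log 2q)$-approximation algorithm.*

Theorem 1 is the case of one block. Making each row its own block shows that Theorem 2 also implies the bound of [4].

Both theorems rest on a statement about matrices. Informally, a matrix has *width* $w$ if its rows and columns can be split recursively so that at most $w$ different patterns cross each split (see Section 2.2).

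**Theorem 3.** *Let $M$ be a regular matrix with $N$ rows and columns in total. In polynomial time one can compute a list of $\{0,1\}$ matrices whose average is exactly $M/360$, together with a hierarchy of width $O(\log^{1/5}N)$ for each of them.*

At this width, a dynamic program can afford to remember one approximate number per pattern. This yields a dual solution that satisfies a constant fraction of what the optimum satisfies. A cutting-plane argument then recovers the exact budget.

The closest earlier use of such a decomposition is by Mestre [6], who treats unit-demand partial covering for certain sums of totally balanced matrices. We also draw on several other ideas.

- Theorem 3 uses Seymour's decomposition [9], arranged as a tree following Dinitz and Kortsarz [10]. Our way of cutting paths is related to low-treewidth shortcutting of trees [11].
- Geometrically rounded tables over graph decompositions are due to Lampis [12]. Gamzu and Segev [13] enumerate sublogarithmically many rounded values for pricing on trees.
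- Treating heavily and lightly covered constraints separately follows Inamdar and Varadarajan [14]. We do this within the round-or-cut scheme of Carr et al. [15].
- The logarithm in Theorem 2 comes from a truncation argument like the one Stein and Weiss [16] use to add weak-type bounds.

## 2 Packing Interdiction, Covering, and Width

An instance of Packing Interdiction consists of a packing LP $\max\{c^\intercal x\mid Ax\le b,\ x\ge0\}$, a cost $r_j\ge0$ for each variable, and a budget $B$. All data are rational. We delete variables of total cost at most $B$ and minimize the value of the remaining LP. Let $OPT$ be this minimum.

### 2.1 Partial and Budgeted Covering

As in [4], we work with the dual. Let $M=A^\intercal$ have $m$ rows and $n$ columns, and put $N=m+n$. A vector $y\ge0$ *covers* row $j$ if $(My)_j\ge c_j$. We call $c_j$ the *demand* of row $j$, $r_j$ its *profit*, and $b_i$ the *price* of column $i$. Let $\mathrm{prof}(y)$ be the total profit of the rows covered by $y$, and let $K=\sum_j r_j-B$. By LP duality,

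$$OPT=\min\{b^\intercal y\mid y\ge0,\ \mathrm{prof}(y)\ge K\}. \tag{2.1}$$

This is the *Partial Covering* problem. Given a feasible $y$, we delete the packing variables whose rows are uncovered. This respects the budget and leaves an LP of value at most $b^\intercal y$.

We remove the rows that can be covered for free, adjusting $K$. We then remove the columns of price zero and the rows that cannot be covered at all. Apart from trivial instances, we may thus assume that $b,c>0$ and $0<OPT<\infty$.

We also use a problem with the roles of objective and constraint exchanged. In *Budgeted Covering* we are given $\Lambda>0$, and the target is

$$\mathrm{best}(\Lambda)=\max\{\mathrm{prof}(y)\mid y\ge0,\ b^\intercal y\le\Lambda\}.$$

An *$\alpha$-algorithm* for this problem runs in polynomial time and returns $y$ with $b^\intercal y\le\alpha\Lambda$ and $\mathrm{prof}(y)\ge\mathrm{best}(\Lambda)/\alpha$.

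Note that regular matrices are closed under transposition, submatrices and direct sums.

### 2.2 Hierarchies and Width

Let $X$ be a set of rows and columns of a $\{0,1\}$ matrix. It defines two *crossing blocks*: the rows in $X$ against the columns outside $X$, and the rows outside $X$ against the columns in $X$. The *width* of $X$ is the largest number of distinct rows, or of distinct columns, in either block.

A *hierarchy* is a rooted binary tree whose leaves are the rows and columns. Its width is the maximum width of the set of leaves below a node. Width is unchanged by transposition and does not increase when rows or columns are deleted.

We use the following standard balancing lemma twice. A *boundary edge* of a vertex set $U$ has exactly one end in $U$, and that end is a *boundary vertex*.

**Lemma 1.** *A tree with $s$ vertices and maximum degree three can be split recursively, by deleting one edge at a time until only single vertices remain, so that the recursion has depth $O(\log s)$ and every part has at most four boundary edges.*

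*Proof.* If the current part $U$ has at most three boundary edges, delete the edge joining a centroid to its largest branch. Both new parts have at most $(2|U|+1)/3$ vertices and at most four boundary edges.

If $U$ has four boundary edges, the minimal subtree containing them has two vertices of degree three. Delete an edge between these vertices. Both new parts have three boundary edges. Thus the size falls by a constant factor at least every other step. ∎

We call the parts *regions*. Regions are connected, and any two are nested or disjoint.

### 2.3 A Limit on Approximation

**Proposition 1.** *It is NP-hard to approximate Packing Interdiction within $1.2$, even when $A$ is totally unimodular and $c\in\{1,2\}^m$.*

*Proof.* Fix $\epsilon>0$. For a graph $G$ on $s$ vertices, it is NP-hard to distinguish whether $G$ has a vertex cover of size $k=\lfloor(1/\sqrt2+\epsilon)s\rfloor$ or every vertex cover has size at least $(1-\epsilon)s$ [17].

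Build a bipartite graph with vertices $u',u''$ for each vertex $u$ of $G$. Add an edge $u'u''$ of weight $2$ and cost $1$. For each edge $uv$ of $G$, add an edge $u'v''$ of weight $1$ and cost $s+1$. Take the matching LP with budget $s-k$.

If $G$ has a cover of size $k$, set $y=1$ on both copies of its vertices. This shows $OPT\le2k$. Conversely, after any affordable deletion the LP has an integral optimal dual $y$. The vertices with $y_{u'}+y_{u''}\ge1$ form a cover of $G$, and at least $k$ of them have $y_{u'}+y_{u''}\ge2$. So in the second case $OPT\ge(1-\epsilon)s+k$. The ratio tends to $(1+\sqrt2)/2>1.2$ as $\epsilon\to0$. ∎

## 3 Decomposing Regular Matrices

We now prove Theorem 3. We first handle paths in a tree, then show that every regular matrix is locally of essentially that kind, and finally join the local solutions.

### 3.1 Path Matrices

A *path matrix* has a column for each edge of a tree, and each row is the incidence vector of a path, possibly empty.

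**Lemma 2.** *A path matrix with at most $N$ rows and columns is a sum of ten $\{0,1\}$ matrices with hierarchies of width $O(\log^{1/5}N)$. Given the tree, these can be found in polynomial time.*

*Proof.* Subdivide each edge, and expand vertices of large degree into binary trees. We obtain a tree of maximum degree three on $O(N)$ vertices, in which the columns are vertices and each nonzero row is a path with distinct ends. We treat all vertices as columns, since the extra ones can be deleted afterwards. Apply Lemma 1, let $D$ be the depth, and let $\beta$ be the least integer with $\beta^5>D$.

*Cutting the paths.* Consider a path $\pi$ with ends $u,v$. Let $U_d$ be the region of depth $d$ containing $u$, or $\emptyset$ if there is none. Let $h\ge1$ be the least depth with $v\notin U_h$. For $t=0,\dots,5$, put $h_t=\beta^t\lceil h/\beta^t\rceil$. Then $h_0=h$ and $U_{h_5}=\emptyset$. Define five *pieces*

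$$\pi\cap\bigl(U_{h_{t-1}}\setminus U_{h_t}\bigr),\qquad t=1,\dots,5,$$

and define five more in the same way from $v$. The smallest region containing $u$ and $v$ contains $\pi$, so the ten pieces partition $\pi$. Each piece is a subpath, because $\pi\cap U_d$ is an initial segment of $\pi$. Each of the ten matrices takes the corresponding piece from every path.

Fix one matrix, with index $t$. For a nonempty piece, call $O=U_{h_{t-1}}$ its *outer region*. Its *home* $H$ is $U_{h_t}$ if this is nonempty, and $\{u\}$ otherwise. The piece starts next to $H$ in the first case and at $u$ in the second. It always ends at a boundary vertex of $O$. Empty pieces get an arbitrary home and contribute only zero rows.

*The hierarchy.* Follow the recursion of Lemma 1 from the bottom. At each region, join the sets of its two subregions (or start from its single vertex), and then add the rows whose home is this region, one at a time.

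Let $X$ be a set in this hierarchy other than a single row. Its columns form a region $U$, of depth $d$ say. It contains all rows whose home is strictly inside $U$, possibly some whose home is $U$, and no others. We count the distinct rows in each crossing block.

First take a row outside $X$ whose piece meets $U$. If $H\supseteq U$, then $U=\{u\}$. Otherwise $H$ is disjoint from $U$, and so $O\supseteq U$. In this case, the description of the ends of the piece shows that its intersection with $U$ is a path between two boundary vertices of $U$. Either way there are $O(1)$ possibilities.

Next take a row in $X$ whose piece is not contained in $U$. Then $h_{t-1}<d\le h_t<h_{t-1}+\beta^t$. Since $h_{t-1}$ is a multiple of $\beta^{t-1}$, it has at most $\beta$ possible values. Each value determines $O$, which contains $U$. Outside $U$, the piece is the unique path from $U$ to a boundary vertex of $O$. So there are at most $4\beta$ possibilities.

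Finally, $k$ paths in a tree give only $O(k)$ distinct columns. Indeed, in the subtree spanned by their ends, the column is constant along each segment between consecutive ends or branch vertices, and it is zero outside this subtree. Hence $X$ has width $O(\beta)=O(\log^{1/5}N)$. ∎

### 3.2 Reduction to Path Matrices

Seymour's theorem [9] says that a regular matroid is graphic, cographic, the rank-five matroid $R_{10}$, or a $1$-, $2$- or $3$-sum of two smaller regular matroids. A complete decomposition can be found in polynomial time [18], as can a graph representing a graphic matroid [19].

Over $GF(2)$, a $k$-sum has the following description. The two summands are represented in spaces that meet exactly in a subspace $Z$ of dimension $k-1$. Their shared elements are the nonzero vectors of $Z$, and their other elements represent the sum.

We need the decomposition in the form of a tree, as in [10]. We include the short argument.

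**Lemma 3.** *Given a regular matroid, one can find in polynomial time a binary representation of it, a tree $T$, and a set of vectors $E_P\ni0$ for each node $P$, such that:*

1. *Each $E_P$ represents a graphic matroid, a cographic matroid, or a matroid of rank at most five.*
2. *The vector of every element belongs to some $E_P$.*
3. *For every edge $PQ$ of $T$, the spans of the vectors on its two sides meet in a subspace $Z_{PQ}\subseteq E_P\cap E_Q$ of dimension at most two.*

*Proof.* Induct along the decomposition, starting from one-node trees. For a sum along $Z$, take trees for the two summands, in spaces $V_1,V_2$ with $V_1\cap V_2=Z$.

Each tree has a node $P$ with $Z\subseteq E_P$. This is clear if $\dim Z\le1$. Otherwise, choose nodes containing the three nonzero vectors of $Z$, and let $P$ be their median. Suppose the node chosen for a vector $z$ is not $P$. The edge leaving $P$ towards it separates it from the other two nodes. Since $z$ is the sum of the other two vectors, it lies in the spans of both sides, and property 3 gives $z\in E_P$.

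Join these two nodes. The new edge satisfies property 3. For an old edge of the first tree, let its sides span $V$ and $V'$, with $P$ on the side of $V'$. Then $V\cap(V'+V_2)=V\cap(V'+Z)=V\cap V'$, so property 3 persists. The second tree is symmetric. ∎

**Lemma 4.** *Given a regular matrix $M$, one can find in polynomial time a rooted tree whose leaves are its rows and columns, with the following properties. Write $X_P$ for the set of leaves below $P$.*

(a) *Each crossing block of each $X_P$ has at most three distinct nonzero rows and at most three distinct nonzero columns.*

(b) *Choose at most one element from $X_Q$ for each child $Q$ of a node $P$. The submatrix on the chosen rows and columns is a path matrix, is the transpose of one, or has at most five nonzero columns.*

*Proof.* Apply Lemma 3 to the binary matroid of $[\,I\mid M^\intercal\,]$, which is regular. Columns $i$ of $M$ correspond to independent vectors $e_i$, and rows $j$ correspond to vectors $a_j=\sum_iM_{ji}e_i$. Attach each row and column as a new leaf to a node containing its vector, and give the leaf the set consisting of that vector and $0$. Property 3 still holds. Root the tree at an original node.

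For a side $S$ of an edge, write $a_j^S=\sum_{i\in S}M_{ji}e_i$, and let $Z$ be the subspace of that edge. Then

$$j\notin S\quad\Longrightarrow\quad a_j^S\in Z, \tag{3.1}$$

because $a_j^S=a_j+\sum_{i\notin S}M_{ji}e_i$ lies in the spans of both sides. So both crossing blocks have rank at most two over $GF(2)$, which proves (a).

For (b), consider each neighbor $Q$ of $P$, including its parent. Let $S_Q$ be the side of $PQ$ containing $Q$, and put

$$W_Q=Z_{PQ}\cap\mathrm{span}\{e_i\mid i\in S_Q\}.$$

The spaces $W_Q$ use disjoint coordinates. Choose a basis of each. If a chosen column $i$ lies in $S_Q$, arrange that at most one basis vector of $W_Q$ has a nonzero $i$-th coordinate. The union $F$ of these bases is an independent subset of $E_P$.

For a chosen row $j\in S_Q$, let $z_j=\sum_{Q'\ne Q}a_j^{S_{Q'}}$. Applying (3.1) to each term shows that $z_j\in\mathrm{span}(F)$. Applying it to the side of $PQ$ containing $P$ shows that $z_j\in E_P$.

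Every chosen column $i$ lies outside $S_Q$, so $M_{ji}$ is the $i$-th coordinate of $z_j$. By the choice of bases, each chosen column is therefore either zero or records the coefficient of one vector of $F$ in the expansions of the $z_j$. Different columns use different vectors of $F$.

Thus, apart from zero columns, our submatrix is a submatrix of the fundamental circuit matrix of the matroid on $F$ and the $z_j$, with base $F$. This matroid arises from $E_P$ by deleting and repeating vectors, which preserves being graphic or cographic. There are three cases.

- If it is graphic, then $F$ is a forest and the rows are paths in it.
- If it is cographic, the same holds for the transpose, by duality.
- Otherwise $|F|\le5$.

Path matrices are closed under taking submatrices and adding zero rows or columns, so (b) follows. Finally, discard all nodes with no row or column below them. ∎

### 3.3 Joining the Pieces

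The tree of Lemma 4 may be deep, so we cannot afford to lose a constant factor at every level. We avoid this by deciding whether to keep an entry at a single node, the lowest common ancestor of its row and column.

*Proof of Theorem 3.* Take the tree of Lemma 4. Two rows of $X_Q$ are in the same *class at $Q$* if they agree on all columns outside $X_Q$. Define column classes symmetrically. By (a), there are at most three nonzero classes of each kind, and we number them from $\{1,2,3\}$.

*The random matrix.* Choose $\rho,\sigma\in\{1,2,3\}$ and $t\in\{1,\dots,10\}$ uniformly and independently. Independently of these, color the nodes red and blue so that the colors are uniform and pairwise independent. To do so, give the nodes distinct nonzero binary labels of logarithmic length and take inner products with one random vector. The whole sample space has polynomial size.

The *active* elements of a red node are the rows of its class $\rho$. Those of a blue node are the columns of its class $\sigma$. If the class does not exist, no element is active.

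For each internal node $P$, choose one active element from every child that has one, and let $M_P$ be the resulting submatrix. Add a zero row for every other child, so that the rows and columns of $M_P$ correspond to the children of $P$. By (b) and Lemma 2,

$$M_P=M_P^1+\dots+M_P^{10},$$

where every term is a $\{0,1\}$ matrix with a hierarchy of width at most $w=O(\log^{1/5}N)$. (A matrix with at most five nonzero columns has width at most $32$ in any hierarchy.)

Now let row $j$ and column $i$ have lowest common ancestor $P$, and let them lie below its children $Q$ and $Q'$. Define

$$M'_{ji}=\begin{cases}M_P^t(Q,Q')&\text{if $j$ is active at $Q$ and $i$ is active at $Q'$,}\\0&\text{otherwise.}\end{cases}$$

*The average.* When both are active, $M_P(Q,Q')=M_{ji}$ by the definition of classes. Hence $M'\le M$. If $M_{ji}=1$, both classes are nonzero, so both elements are active with probability $\frac14\cdot\frac19$. Exactly one value of $t$ then keeps the entry. Thus $\mathbb E[M']=M/360$.

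*The width.* Replace each internal node $P$ by the hierarchy of $M_P^t$ on its children. This gives a hierarchy for $M'$.

Elements in the same class at $P$ are in the same class at every ancestor of $P$. They therefore have identical entries in $M'$ against everything outside $X_P$. Since there are at most three nonzero classes of each kind, $X_P$ has width at most $2^3=8$ in $M'$.

A general set $X$ of the hierarchy is a union of sets $X_Q$, where $Q$ ranges over a set $\mathcal X$ in the hierarchy of some $M_P^t$. Each crossing block of $X$ has two parts. The part against elements outside $X_P$ lies in a crossing block of $X_P$. The part against $X_P\setminus X$ arises from a crossing block of $\mathcal X$ in $M_P^t$ by repeating rows and columns and adding zero ones. So $X$ has width at most $8(w+1)$.

Listing $M'$ for every point of the sample space proves the theorem. ∎

## 4 Algorithms for Partial Covering

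By (2.1), it suffices to approximate Partial Covering. We first reduce it to Budgeted Covering on a single block, and then solve that problem using Theorem 3.

### 4.1 Reduction to Budgeted Covering

In the setting of Theorem 2, the columns of $M$ come in blocks, and each row meets at most $q$ blocks. Assume that each block has a deterministic $\alpha$-algorithm for Budgeted Covering, valid for all profits, where $\alpha\ge2$. Put

$$\gamma=\lceil4\alpha^2\ln4q\rceil,\qquad\lambda_0=\min\{c_jb_i/M_{ji}\mid M_{ji}>0\}.$$

Covering any row costs at least $\lambda_0$. For a set $U$ of rows, $\mathrm{prof}_U$ and $\mathrm{best}_U$ count only profits in $U$.

**Lemma 5.** *Given $U$ and $\Lambda\ge\lambda_0$, one can find in polynomial time a vector $y_U\ge0$ and a number $\ell_U>0$ with*

$$b^\intercal y_U\le\ell_U\le\gamma\Lambda\qquad\text{and}\qquad\frac{\mathrm{prof}_U(y_U)}{\ell_U}\ge\frac{\mathrm{best}_U(\Lambda)}{\gamma\Lambda}.$$

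*Proof.* Run the $\alpha$-algorithm on every block, with the profits in $U$ and every budget $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ up to $8\Lambda$. Give each output the value $\ell=\alpha\lambda\le\gamma\Lambda$, and return one maximizing $\mathrm{prof}_U(y)/\ell$.

For the analysis, assume $\mathrm{best}_U(\Lambda)>0$ and let $y^*$ attain it. Let $\Lambda_t$ be the amount $y^*$ spends on block $t$, and let $x_{jt}$ be the contribution of that block to row $j$, divided by $c_j$. Set $s_t=\frac1{4q}+\frac{\Lambda_t}{4\Lambda}$. Over the blocks meeting any one row, these numbers sum to at most $1/2$. So every row covered by $y^*$ satisfies

$$\sum_t\bigl(\min\{x_{jt},1\}-s_t\bigr)_+\ge\tfrac12.$$

Let $g_t(s)$ be the profit of the rows $j\in U$ with $x_{jt}\ge s$. Then

$$\sum_t\int_{s_t}^1g_t(s)\,ds\ge\frac{\mathrm{best}_U(\Lambda)}2,\qquad\sum_t\int_{s_t}^1\frac{\Lambda_t}s\,ds\le\Lambda\ln4q.$$

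Hence there are $t$ with $\Lambda_t>0$ and $s\in[s_t,1]$ such that

$$g_t(s)\ge\frac{\Lambda_t}s\cdot\frac{\mathrm{best}_U(\Lambda)}{2\Lambda\ln4q}.$$

The restriction of $y^*/s$ to block $t$ earns profit $g_t(s)>0$ at cost $\Lambda_t/s\in[\lambda_0,4\Lambda]$. We tried some $\lambda$ between this cost and twice this cost. That run has profit at least $g_t(s)/\alpha$ and $\ell\le2\alpha\Lambda_t/s$, which gives the claimed ratio. ∎

Repeating Lemma 5 greedily could lose a logarithm while collecting the last part of the profit. An LP removes this loss.

**Lemma 6.** *Under the assumption above, Partial Covering has a polynomial-time $(4+6\gamma)$-approximation.*

*Proof.* Trying the values $\Lambda=2^k\lambda_0$, we may assume $OPT\le\Lambda\le2\,OPT$. Consider the following system in variables $\bar y\ge0$ and $p\in[0,1]^m$:

$$b^\intercal\bar y\le\Lambda,\qquad(M\bar y)_j\ge c_jp_j\ \ \forall j,\qquad\sum_jr_jp_j\ge K, \tag{4.1}$$

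$$\sum_{j\in U}r_jp_j\le\gamma\Lambda\cdot\frac{\mathrm{prof}_U(y_U)}{\ell_U}\qquad\forall U\subseteq[m]. \tag{4.2}$$

By Lemma 5, an optimal solution and the indicator vector of its covered rows satisfy this system. We give a procedure that takes a point satisfying (4.1) and either rounds it or finds a violated inequality (4.2).

Let $L=\{j\mid p_j<1/2\}$ and $K'=\sum_{j\in L}r_jp_j$. Start with $y=2\bar y$, which covers every row outside $L$, and with $U=L$. While $r(L\setminus U)<K'$, test (4.2) for $U$. If it is violated, return it. Otherwise add $y_U$ to $y$, and remove from $U$ the rows that $y_U$ covers.

In every iteration,

$$\sum_{j\in U}r_jp_j\ge K'-\tfrac12r(L\setminus U)>K'/2.$$

So an iteration that passes the test gains profit at least $\ell_UK'/(2\gamma\Lambda)>0$. In particular, there are at most $m$ iterations. All iterations but the last gain less than $K'$ in total, so they cost at most $2\gamma\Lambda$. The last costs at most $\gamma\Lambda$. If no violation is found, then

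$$b^\intercal y\le(2+3\gamma)\Lambda,\qquad\mathrm{prof}(y)\ge\sum_{j\notin L}r_j+K'\ge K.$$

Run the ellipsoid method [20], checking (4.1) directly and using this procedure to separate (4.2). All inequalities have polynomial encoding length, and the system is feasible. So after polynomially many steps the method reaches a point for which no violated inequality is returned, and that point is rounded. ∎

### 4.2 Approximating Budgeted Covering

We begin with matrices of small width and prices in a polynomial range.

**Lemma 7.** *Let $M$ be a $\{0,1\}$ matrix given with a hierarchy of width $w=O(\log^{1/5}N)$, and let all prices lie in $[1,2N]$. In polynomial time one can find $y$ with $b^\intercal y\le4\Lambda$ and $\mathrm{prof}(y)\ge\mathrm{best}(\Lambda)$.*

*Proof.* Apply Lemma 1 to the tree of the hierarchy, and let $D=O(\log N)$ be the depth. Each region contains a set $X$ of rows and columns, possibly empty. Group the columns in $X$ into *inner classes* according to their entries in the rows outside $X$. Group the columns outside $X$ into *outer classes* according to their entries in the rows of $X$.

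The complement of $X$ is a union of at most four sets of width at most $w$, one for each boundary edge. So $X$ has at most $w^4$ inner classes and at most $4w$ outer classes. When $X$ splits into $X_1$ and $X_2$:

- each inner class of $X$ is a disjoint union of inner classes of $X_1$ and of $X_2$;
- each outer class of $X_1$ is a disjoint union of outer classes of $X$ and inner classes of $X_2$, and symmetrically for $X_2$.

We search over vectors $y_i=t_i\Lambda/(nb_i)$, where the $t_i$ are nonnegative integers with sum at most $2n$. Rounding up an optimal solution gives such a vector. The *mass* of a class is the sum of $y_i$ over it. Every nonzero mass lies in $[\mu,2\Lambda]$, where $\mu=\Lambda/(2Nn)$. Put $\delta=1/(4D+2)$, and let $G$ consist of $0$ and the numbers $\mu(1+\delta)^k$ in this range. Then $|G|=O(\log^2N)$.

A *state* of a region consists of an integer in $\{0,\dots,2n\}$, representing $\sum_{i\in X}t_i$, and an *estimate* in $G$ for each inner and outer class. An assignment of states to all regions is *consistent* if:

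- the integers add up at every split;
- for each union listed above, its estimate is at most the sum of the estimates of its parts;
- at a single-vertex region holding column $i$, the inner estimate is at most $y_i$.

A single-vertex region holding row $j$ earns $r_j$ if its outer class $\{i\mid M_{ji}=1\}$ has estimate at least $c_j/2$.

Each region has

$$(2n+1)\,|G|^{w^4+4w}=(2n+1)\exp\bigl(O(\log^{4/5}N\cdot\log\log N)\bigr)$$

states at most, which is polynomial. So dynamic programming finds a consistent assignment of maximum earnings in polynomial time.

In a consistent assignment, no estimate exceeds the true mass. This follows by induction, upwards for inner classes and then downwards for outer classes. Hence $2y$ covers every earning row, and it costs at most $4\Lambda$.

Conversely, take the rounded optimal solution and compute estimates in the same order, always rounding down to $G$. Each contribution is rounded at most $2D+1$ times, and $(1+\delta)^{2D+1}<2$. So every row covered by the optimum earns its profit. We return $2y$. ∎

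**Lemma 8.** *Budgeted Covering on regular matrices has a deterministic $\alpha$-algorithm with $\alpha=11521$.*

*Proof.* Let $y^*$ attain $\mathrm{best}(\Lambda)$. Call row $j$ *cheap* if $c_jb_i\le\Lambda/N$ for some $i$ with $M_{ji}=1$. We cover all cheap rows at total cost at most $\Lambda$, and set their profits to zero.

Let $j$ be any other row. The columns with $c_jb_i\ge2\Lambda$ contribute at most $c_j/2$ to $(My^*)_j$. All its other nonzero entries satisfy

$$\frac{\Lambda}{Nc_j}<b_i<\frac{2\Lambda}{c_j}.$$

Put column $i$ in bucket $\lfloor\log_{2N}b_i\rfloor$. The displayed range lies within two consecutive buckets, one even and one odd, and we assign both to $j$.

For $e\in\{0,1\}$, let $M^e$ keep, in each row that is not cheap, only the entries in its assigned bucket of parity $e$. Cheap rows become zero. Then $M^e$ is a direct sum of submatrices of $M$, together with zero rows, so it is regular. If $y^*$ covers a row $j$ that is not cheap, then $(M^ey^*)_j\ge c_j/4$ for some $e$.

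In the summand for bucket $k$, divide the prices by $(2N)^k$ and multiply the demands by $(2N)^k$. This is only a change of units, both for $M^e$ and for any $\{0,1\}$ matrix $M'\le M^e$. It puts all prices in $[1,2N]$.

Choose $e$ uniformly, and then choose $M'$ uniformly from the list that Theorem 3 gives for $M^e$. For fixed $e$, the quantity $(M'y^*)_j$ is at most $(M^ey^*)_j$ and has mean $(M^ey^*)_j/360$. It is therefore at least $(M^ey^*)_j/720$ with probability at least $1/720$.

Consequently, each row that is covered by $y^*$ and is not cheap is covered by $2880\,y^*$ in $M'$ with probability at least $1/1440$. So for some $e$ and $M'$, budget $2880\Lambda$ suffices to earn a $1/1440$ fraction of the profit of these rows.

Apply Lemma 7 with this budget to every matrix in both lists, and keep the most profitable result. Since $M'\le M$, rows covered in $M'$ are covered in $M$. Together with the cheap rows, we obtain profit at least $\mathrm{best}(\Lambda)/1440$ at cost at most $(4\cdot2880+1)\Lambda$. ∎

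### 4.3 Putting It Together

*Proof of Theorem 2.* Positive scaling of the rows and columns of a block changes only its demands and prices. So Lemma 8 gives an $\alpha$-algorithm for every block, with an absolute constant $\alpha$. Lemma 6 then finds $y$ with

$$\mathrm{prof}(y)\ge K\qquad\text{and}\qquad b^\intercal y\le(4+6\gamma)\,OPT=O(\log2q)\cdot OPT.$$

Delete the packing variables whose rows $y$ does not cover. Their total cost is at most $B$, and by weak duality the remaining LP has value at most $b^\intercal y$. Every step is deterministic and takes polynomial time. ∎

A nonnegative totally unimodular matrix is regular, so taking a single block proves Theorem 1. In Corollary 1, the first three problems have totally unimodular formulations. The fourth has the transpose of a path matrix as its constraint matrix, and this is regular because it can be signed to the transpose of a network matrix [8].
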